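# Late Changes of Sign in Integrals over the Unitary Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sign of the $U(n)$ integral of a product of $p$ matrix elements and $p$ conjugate elements, as a function of $n$. Unless phase invariance makes it vanish, such an integral has a fixed sign for all large $n$. We construct integrals which still have the opposite sign at $n=p^{(1-o(1))p}$, and prove that this exponent is the largest possible. More precisely, the dimension $N(p)$ from which all signs in degree $p$ are final obeys $\log N(p)=p\log p-\Theta(p\log\log p)$ as $p\to\infty$. Even if no row or column is used more than twice by the $p$ matrix elements, the sign can change as late as $n=2^{p-o(p)}$. For fixed $r$, the latest possible position of the $r$th last change of sign is $n=p^{(1+o(1))p/r}$.

## I. INTRODUCTION

The integral
$$
\langle I,J|I,J_Q\rangle=\int (dU)\;U^*_{i_1j_1}\cdots U^*_{i_pj_p}\,U_{i_1j_{Q(1)}}\cdots U_{i_pj_{Q(p)}},\qquad Q\in S_p, \tag{1}
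$$
is the most general monomial integral over $U(n)$ that survives the invariance of the Haar measure under diagonal phases. The number $p$ is its degree. Aubert and Lam [1] separate the *direct* integrals, which have $J_Q=J$ and are positive, from the *exchange* integrals, whose sign they leave open. Each exchange integral evaluated in [1] is nevertheless a signed ratio of factorials, with one sign for all $n\ge p$.

The general theory also suggests that signs settle early. Every integral (1) is a sum of Weingarten functions [2,3]. These are the integrals with no repeated row or column index, called primitive in [4]. A Weingarten function has one sign for all $n\ge p$ [5]. Collins and Matsumoto [6] proved that it is uniformly close to its leading term in $1/n$ when $n\gg p^{7/4}$, and Nissim [7] extended this to $n\gg p^{3/2}$. One might therefore expect the leading term of any integral (1) to give at least the correct sign, once $n$ exceeds some power of $p$.

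In this paper we show that $n$ may have to be almost as large as $p!$. Let $N(p)$ be the least integer $N\ge p$ such that every integral (1) of degree $p$ is non-zero and of constant sign for $n\ge N$. We know of no earlier superpolynomial lower bound on it. All logarithms are natural.

**Theorem 1.** *As $p\to\infty$,*
$$
p\log p-2p\log\log p-O(p)\;\le\;\log N(p)\;\le\;p\log p-p\log\log p+O(p\log\log\log p).
$$

The lower bound comes from an explicit exchange integral which takes both signs. Very little repetition of indices is needed for this effect. Define $N(p,\Delta)$ like $N(p)$, but for the integrals in which no value occurs more than $\Delta$ times in $I$, or more than $\Delta$ times in $J$. By [5], $N(p,1)=p$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all large $p$ and all integers $2\le\Delta\le\sqrt p/\log p$,*
$$
-C\Delta\sqrt p\,\log p\;\le\;\log N(p,\Delta)-\frac{2p}{\Delta}\log\Delta!\;\le\;Cp\,\Delta^{-1/4}.
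$$
*In particular $N(p,2)\ge 2^{p-o(p)}$. If $\Delta\to\infty$ and $\Delta=o(\sqrt p/\log p)$, then $N(p,\Delta)^{1/p}\sim\Delta^2/e^2$.*

The sign can also change several times at these scales. Let $N_r(p)$ be the largest $n\ge p$ such that some integral of degree $p$ has strictly alternating signs at $r+1$ increasing dimensions, the first of which is $n$.

**Theorem 3.** *For fixed $r\ge1$ and $p\to\infty$, $N_r(p)=p^{(1+o(1))p/r}$.*

Sec. II reduces the sign to a count of loops in a diagram. The examples are built in Sec. III, and the upper bounds of Theorems 1 and 2 are derived in Sec. IV. Theorem 3 is proved in Sec. V. An estimate on cycles in directed graphs, needed in Sec. IV C, is given in Appendix A.

## II. INTEGRALS AS SUMS OVER PAIRINGS

### A. Diagrams

We use the diagrams of [1]. Each distinct row index is a left dot, and each distinct column index is a right dot. A factor $U^*_{ij}$ is a solid line, which we orient from left to right. A factor $U_{ij}$ is a dotted line, oriented from right to left.

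The diagrams of the integrals (1) are exactly the *balanced* ones, in which as many lines enter each dot $v$ as leave it. This common number is the *valence* $d_v$, and $\sum_vd_v=2p$. The integral depends only on the diagram $G$ and on $n$. We write it as $\langle G\rangle_n$, always with $n\ge p$.

A *pairing* $T$ chooses at every dot a bijection from the incoming lines to the outgoing lines. The number of pairings is
$$
M=\prod_v d_v!\,.
$$
A pairing is a permutation of the $2p$ lines. We call its cycles *loops*, and denote their number by $c(T)$. Let $\sigma_T\in S_p$ be the restriction of $T^2$ to the solid lines. A loop of $2\ell$ lines gives a cycle of length $\ell$ in $\sigma_T$.

The Weingarten formula ([3], or Appendix A of [1]) states that
$$
\langle G\rangle_n=\sum_T\xi_n(\sigma_T), \tag{2}
$$
where $\xi_n$ is the Weingarten function, a class function on $S_p$.

For example, the diagram of $|U_{11}|^2U^*_{12}U^*_{23}U_{13}U_{22}$ has two pairings, one with two loops and one with a single loop. Their contributions are $-1/[(n^2-1)(n^2-4)]$ and $2/[n(n^2-1)(n^2-4)]$. The loss of a loop reverses the sign and costs a power of $n$.

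### B. The final sign

We need the following result of Collins and Matsumoto ([6], Theorems 2.7 and 3.1 and Lemma 3.3). If $\sigma\in S_p$ has cycle lengths $\ell_1,\dots,\ell_c$, then
$$
\xi_n(\sigma)=(-1)^{p-c}n^{c-2p}\sum_{g\ge0}\kappa_g\,n^{-2g},\qquad
\kappa_0=\prod_{i=1}^c{\rm Cat}(\ell_i-1),\qquad 0\le\kappa_g\le(6p^{7/2})^g\kappa_0 . \tag{3}
$$
The Catalan numbers obey $4^{\ell-1}\ell^{-2}\le{\rm Cat}(\ell-1)\le4^{\ell-1}$. This follows by induction from ${\rm Cat}(\ell)/{\rm Cat}(\ell-1)=(4\ell-2)/(\ell+1)$.

Put $z=4/n$. For $\sigma=\sigma_T$, define the weight
$$
w_T(z)=4^{c-p}\sum_{g\ge0}\kappa_g(z/4)^{2g}.
$$
On the closed disc $|z|\le p^{-2}$ the series is dominated by a geometric series of ratio $3/8$. Hence $w_T$ is analytic there, and $|w_T|\le2$. For real $z$ in this disc,
$$
e^{-p}\le\Big(\frac cp\Big)^{2c}\le\prod_{i=1}^c\ell_i^{-2}\le w_T(z)\le2 . \tag{4}
$$
The second inequality compares the arithmetic and geometric means. The first follows from
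$$
(a/c)^c\le e^{a/e}\qquad(a,c>0). \tag{5}
$$

Let $k$ be the largest number of loops in a pairing of $G$. Call $j(T)=k-c(T)$ the *defect* of $T$, and let $A_j$ be the number of pairings of defect $j$. Then (2) becomes
$$
\langle G\rangle_n=n^{-p}(-z)^{p-k}F(z),\qquad F(z)=\sum_T(-z)^{j(T)}w_T(z),\qquad n\ge4p^2 . \tag{6}
$$
Since $F(0)>0$, the integral has the *final sign* $(-1)^{p-k}$ for all large $n$. There are finitely many diagrams of degree $p$, so $N(p)$ is finite. At a given $n\ge4p^2$, the integral has its final sign exactly when $F(4/n)>0$.

## III. CONSTRUCTION OF THE EXAMPLES

Eq. (6) suggests looking for a diagram with $A_0=1$ and with $A_1$ almost as large as $M$. We build one from two kinds of components.

### A. Networks

Take a finite set $\Omega$ of *wires*. A *stage* is a subset $Z\subset\Omega$ together with two partitions of $Z$, called its first and second *layers*. The blocks of these partitions are *gates*. A *network* is a sequence of stages in which every wire takes part at least once.

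A network defines a diagram. Every gate of a first layer is a new left dot, and every gate of a second layer is a new right dot. Each wire visits its gates in order, and then returns from the last one to the first. Each of these steps is a line of the diagram. The diagram is balanced, the valence of a gate is its size, and the degree is the sum of $|Z|$ over the stages.

At a gate, one line enters and one leaves along each of its wires. A pairing is therefore a choice, for every gate, of a permutation of its wires. The pairing is *trivial* if all these permutations are the identity.

Place a token on each wire, and let the gates move the tokens, one layer after another. The resulting permutation $\pi$ of $\Omega$ is the *output* of the pairing. Every loop contains a return line, because all other lines lead to later layers. After the return line of a wire $\omega$, the loop follows the token that started on $\omega$, so its next return line is that of $\pi(\omega)$. Hence
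$$
c(T)=\text{the number of cycles of the output}. \tag{7}
$$

### B. Two components

#### 1. the grid

Let $\Delta\ge2$, let $L\ge2$ be even, and let $W\ge L\Delta$. The grid has $q=W\Delta$ wires $(x,s)$, with $x\in\mathbb Z_W$ and *slope* $s\in\{0,\dots,\Delta-1\}$. It has layers $t=0,\dots,L-1$, grouped into consecutive pairs. The gates of layer $t$ are
$$
\{(x,s):x+ts\equiv y \pmod W\},\qquad y\in\mathbb Z_W .
$$
We call $y$ the height of the gate. Each gate contains one wire of each slope. The grid has degree $Lq/2$, and it has
$$
M_0=(\Delta!)^{LW}
$$
pairings. Straight lines in a grid are a familiar source of unique paths, used for instance for distance preservers in [8].

**Lemma 1.** *Only the trivial pairing of the grid has the identity as its output.*

*Proof.* Suppose the output is the identity, and follow the token starting on $(x,s)$. Let $s_t$ be the slope of its wire between layers $t-1$ and $t$. The token passes layer $0$ at height $x$, and layer $L-1$ at height $x+(L-1)s$. Thus
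$$
s_1+\cdots+s_{L-1}\equiv(L-1)s\pmod W .
$$
Both sides lie in $[0,W)$, so they are equal.

We use induction on $s$. Suppose the tokens with initial slope less than $s$ never leave their wires. They then occupy all wires of slope less than $s$ at all times. Our token has $s_t\ge s$ for every $t$, and the equality forces $s_t=s$. A gate has only one wire of slope $s$, so this token never leaves its wire either. ∎

We also use the *reversed grid*, which has the same layers in the opposite order. Inverting the permutation in every gate gives a bijection between the pairings of the two grids, and this bijection inverts the output. In particular, Lemma 1 holds for the reversed grid.

#### 2. the switch

Let $\rho$ be a cyclic permutation $x_i\mapsto x_{i+1}$ of a set of wires $X=\{x_i:i\in\mathbb Z_\nu\}$, where $\nu\ge2$. The *switch for $\rho$* uses $X$ and a set $Y=\{y_i:i\in\mathbb Z_\nu\}$ of auxiliary wires. Its four layers have the gates
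$$
\{x_i,y_i\},\qquad\{y_i,x_{i+1}\},\qquad\{y_i,y_{-i}\},\qquad\{y_i,y_{1-i}\},
$$
respectively. The first two layers form a stage on $X\cup Y$. The last two form a stage on $Y$, and may contain gates of size one. The switch has degree $3\nu$ and at most $2^{3\nu}$ pairings. Its ring of linked choices resembles the variable gadgets of NP-completeness proofs [9].

**Lemma 2.** *If the output of a pairing of the switch fixes every wire of $Y$, then either the pairing is trivial or the output is $\rho$. The output $\rho$ does occur.*

*Proof.* Let $S$ be the set of $i$ for which the gate $\{x_i,y_i\}$ exchanges its tokens. The last two layers do not touch $X$, so the tokens from $X$ must be back on $X$ after the second layer. Each gate $\{y_i,x_{i+1}\}$ must therefore receive exactly one of them. This says that $i\in S$ if and only if $i+1\in S$. Thus $S$ is empty or is all of $\mathbb Z_\nu$.

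If $S=\mathbb Z_\nu$, the token from $x_i$ goes to $y_i$ and then to $x_{i+1}$, so the output is $\rho$.

If $S$ is empty, the first two layers act trivially. The last two act by involutions whose product is the identity, so these involutions are equal. If they moved some $y_i$, we would have $y_{-i}=y_{1-i}$, which is impossible. Hence the pairing is trivial.

Finally, let every gate of size two exchange its tokens. Then $x_i\to x_{i+1}$, while $y_i\to x_i\to y_{i-1}\to y_{1-i}\to y_i$. The output is $\rho$. ∎

### C. The complete diagram

Take wires $a_1,\dots,a_q$, wires $b_1,\dots,b_q$, and one more wire $o$. Form the network consisting of the following parts, in this order:

1. the grid on $a_1,\dots,a_q$;
2. the switch for $\rho_1=(o\;a_1\;b_1\;a_2\;b_2\cdots a_q\;b_q)$;
3. the reversed grid on $b_1,\dots,b_q$, with $b_i$ in the role of $a_i$;
4. the switch for $\rho_2=(a_1\;b_1\;a_2\;b_2\cdots a_q\;b_q)^{-1}$.

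Each switch has its own auxiliary wires. There are $6q+2$ wires, all valences are at most $\Delta$, and the degree is $(L+12)q+3$.

To reach any larger degree $p$, we add *idle* wires, each with one stage of its own. An idle wire is a factor $|U_{ij}|^2$ with a new row and a new column. It forms a loop of two lines in every pairing.

We shall show that this diagram has
$$
A_0=1,\qquad A_1\ge\frac{M_0^2}{q!},\qquad M_0^2\le M\le2^{12q+3}M_0^2 . \tag{8}
$$
The bounds on $M$ follow by multiplying the numbers of pairings of the four parts. By (7), a pairing has defect $0$ when its output is the identity, and defect $1$ when its output is a transposition.

Suppose the output is the identity. An auxiliary wire takes part only in its own switch, so that switch must fix it. Lemma 2 thus applies to both switches. The wire $o$ takes part only in the first switch, and $\rho_1$ moves it, so the first switch is trivial. The tokens from the $a$-wires are then still on the $a$-wires when they reach the second switch. Since $\rho_2$ would carry them to the $b$-wires, the second switch is trivial too. Both grids now have the identity as output, and are trivial by Lemma 1. Hence $A_0=1$.

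For $\tau\in S_q$, let $D(\tau)$ be the number of pairings of the grid with output $a_i\mapsto a_{\tau(i)}$. The reversed grid has $D(\tau)$ pairings with output $b_{\tau(i)}\mapsto b_i$. Choose one of each, and give the switches the outputs $\rho_1$ and $\rho_2$. The tokens then move through the four parts as follows:
$$
\begin{aligned}
&a_i\to a_{\tau(i)}\to b_{\tau(i)}\to b_i\to a_i,\\
&b_i\to b_i\to a_{i+1}\to a_{i+1}\to b_i\qquad(i<q),\\
&b_q\to b_q\to o\to o\to o,\\
&o\to o\to a_1\to a_1\to b_q .
\end{aligned}
$$
The output is the transposition $(o\;b_q)$, whatever $\tau$ is. The Cauchy–Schwarz inequality gives $A_1\ge\sum_\tau D(\tau)^2\ge M_0^2/q!$. This completes the proof of (8).

### D. The change of sign

Apart from the loops of idle wires, which have $\ell_i=1$, a pairing has at most $6q+2$ loops. By (4), all weights for $0\le z\le p^{-2}$ lie between $1/\Lambda$ and $2$, where $\Lambda=p^{12q+4}$. Put
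$$
E=16\cdot2^{12q+3}\,q!\,\Lambda .
$$
Then $E\ge4p^2$, and (8) gives $A_1/\Lambda\ge16M/E$.

For $n\ge E$, separate the defects $0$, $1$ and at least $2$ in (6). This yields
$$
\frac1\Lambda-\frac{8M}n\;\le\;F(4/n)\;\le\;2-\frac{64M}{En}+\frac{32M}{n^2}\;\le\;2-\frac{32M}{En}.
$$
Consequently
$$
F(4/n)<0\quad\text{for }E\le n\le M/E,\qquad\qquad F(4/n)>0\quad\text{for }n\ge ME . \tag{9}
$$

It remains to choose the parameters. Let $p$ be large and $2\le\Delta\le\sqrt p/\log p$. Take $W=\lceil\sqrt p\,\rceil$, so that $q=W\Delta=O(p/\log p)$. Let $L$ be the largest even integer with $(L+12)q+3\le p$. Then $L\ge2$ and $L\Delta\le p/W\le W$, as the grid requires. Moreover $Lq=p-O(q)$. It follows that
$$
\log M=\frac{2p}\Delta\log\Delta!+O(\Delta\sqrt p\,\log p),\qquad\log E=O(\Delta\sqrt p\,\log p), \tag{10}
$$
with absolute constants.

The main term in (10) is at least $p\log\Delta$. In our range $\Delta/\log\Delta=O(\sqrt p/\log^2p)$, so $E=M^{o(1)}$ uniformly in $\Delta$. By (9), the integral has the opposite of its final sign at $n=\lfloor M/E\rfloor$. This proves the lower bound of Theorem 2.

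For $\Delta=\lfloor\sqrt p/\log p\rfloor$, Stirling's formula turns (8) and (10) into
$$
\log M=p\log p-2p\log\log p+O(p),\qquad\log E=O(p),\qquad A_1\ge Me^{-O(p)} . \tag{11}
$$
This proves the lower bound of Theorem 1.

## IV. UPPER BOUNDS

### A. A general inequality

Now let $G$ be any balanced diagram of degree $p$. Suppose that at some $n\ge4p^2$ its integral is zero or has the opposite of its final sign. It suffices to bound such an $n$, since $4p^2$ is smaller than the bounds to be proved.

Introduce the circuit partition polynomial [10],
$$
P(x)=\sum_Tx^{c(T)}=\sum_jA_jx^{k-j}.
$$
Since $F(z)\le0$ at $z=4/n$, eq. (4) gives
$$
A_0(k/p)^{2k}\le2\sum_{j\ge1}A_jz^j .
$$
If $1\le x\le p^2$, then $z\le1/x$, so $z^j\le zx^{1-j}$ for $j\ge1$. Therefore
$$
n\le8\Big(\frac pk\Big)^{2k}x^{1-k}\,\frac{P(x)}{A_0},\qquad1\le x\le p^2 . \tag{12}
$$

### B. Valence at most $\Delta$

Build a pairing by choosing the successor of one line at a time, in a fixed order. Suppose $i$ successors are still available for the current line. At most one of them closes a loop, namely the first line of the chain which ends in the current line. For $x\ge1$, this step multiplies the total weight by at most $x+i-1$. Hence
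$$
P(x)\le\prod_vx(x+1)\cdots(x+d_v-1)\le\big[x(x+1)\cdots(x+\Delta-1)\big]^{2p/\Delta}.
$$
The second inequality holds because the geometric mean of $x,\dots,x+d-1$ increases with $d$.

Take $x=\lceil\sqrt\Delta\,\rceil$. The bracket equals $\Delta!\binom{\Delta+x-1}{x-1}$, which is at most $\Delta!\,(\Delta+1)^{\sqrt\Delta}$. By (5),
$$
(p/k)^{2k}x^{-k}\le\exp\big(2p/(e\sqrt x)\big)\le\exp\big(p\,\Delta^{-1/4}\big).
$$
Using $A_0\ge1$ in (12), we obtain
$$
\log n\le\frac{2p}\Delta\log\Delta!+\frac{2p\log(\Delta+1)}{\sqrt\Delta}+p\,\Delta^{-1/4}+\log(8x).
$$
The last three terms are $O(p\Delta^{-1/4})$. This completes the proof of Theorem 2.

### C. Arbitrary valence

We derive two bounds from (12). The first is effective when $G$ has a pairing with many loops, and the second when it has none.

#### 1. parallel lines

Let $m_{uv}$ be the number of lines directed from $u$ to $v$. Let $\mu$ be the product of the $m_{uv}!$ belonging to dotted lines.

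A pairing consists of a bijection $\alpha$ from solid to dotted lines which preserves the right end, and a bijection $\beta$ from dotted to solid lines which preserves the left end. In this notation $\sigma_T=\beta\alpha$. We have $\beta'\alpha'=\beta\alpha$ exactly when $\alpha'=\gamma\alpha$ and $\beta'=\beta\gamma^{-1}$, for a permutation $\gamma$ of the dotted lines which preserves both ends.

Each permutation $\sigma_T$ therefore comes from exactly $\mu$ pairings. Thus $A_0\ge\mu$. The generating function of $S_p$ by number of cycles then gives
$$
\frac{P(x)}{A_0}\le x(x+1)\cdots(x+p-1),\qquad x>0. \tag{13}
$$
The same argument applies with solid and dotted lines exchanged. Taking the geometric mean of the two lower bounds on $A_0$, we get
$$
A_0\ge\prod_{u,v}\sqrt{m_{uv}!}\,. \tag{14}
$$

#### 2. many loops

Put $x=p$ in (12) and (13), and use $(p/k)^{2k}\le e^p$. The result is
$$
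\log n\le(p-k)\log p+O(p). \tag{15}
$$

#### 3. few loops

Let $m=2p$ be the number of lines, and define
$$
h=\frac1m\sum_{u,v}m_{uv}\log\frac{m\,m_{uv}}{d_ud_v}. \tag{16}
$$
This is the mutual information between the two ends of a random line, so $h\ge0$. From (14) and $a\log a-a\le\log a!\le a\log a$,
$$
\log\frac M{A_0}\le\sum_vd_v\log d_v-\frac12\sum_{u,v}m_{uv}\log m_{uv}+p=p\,\big(\log(2p)-h+1\big).
$$
Since $P(1)=M$, eq. (12) at $x=1$ gives
$$
\log n\le p\log p-ph+O(p). \tag{17}
$$

A diagram whose pairings all have few loops must have a large $h$. The precise statement, proved in Appendix A, is
$$
k\ge\frac{p\,e^{-h-2}}{h+2}. \tag{18}
$$

If $h\ge\log\log p-3\log\log\log p$, then (17) is the upper bound of Theorem 1. Otherwise, (18) gives $k\ge p\log\log p/\log p$ for large $p$, and the upper bound follows from (15). This completes the proof of Theorem 1.

## V. REPEATED CHANGES OF SIGN

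In this section $r$ is fixed, and constants may depend on it.

### A. Upper bound

Suppose the signs alternate at $r+1$ dimensions, the first of which is $n>4p^2$. Then $F$ has at least $r$ zeros in $(0,4/n)$. On the disc $|z|\le p^{-2}$ we have $|F|\le2M$, while $F(0)\ge e^{-p}A_0$. Also $M/A_0\le p!$, by (13) at $x=1$. Jensen's formula now gives
$$
\Big(\frac n{4p^2}\Big)^r\le2e^p\,p!\,.
$$
Hence $N_r(p)\le p^{(1+o(1))p/r}$.

### B. Lower bound

For $1\le i\le r$, let $G_i$ be the diagram of (11) with degree
$$
p_i=\Big\lfloor\frac pr-\frac{ip}{\sqrt{\log p}}\Big\rfloor .
$$
Write $M_i$ and $A^{(i)}_j$ for its numbers of pairings. By (11), $\log M_i=p_i(\log p-2\log\log p)+O(p)$. Therefore
$$
\log M_i\sim\frac pr\log p,\qquad\log\frac{M_i}{M_{i+1}}\sim p\sqrt{\log p},\qquad A^{(i)}_0=1,\qquad A^{(i)}_1\ge M_ie^{-O(p)} .
$$
Let $G$ be the disjoint union of the $G_i$, with idle wires added to make the degree $p$. Defects add, so
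$$
\sum_Tz^{j(T)}=\prod_{i=1}^r\sum_jA^{(i)}_jz^j . \tag{19}
$$

Put $H=\exp\big(p(\log p)^{1/4}\big)$. For $1\le s\le r$, take $n_s=\lfloor M_s/H\rfloor$ and $z=4/n_s$.

If $i\le s$, the $i$th factor of (19) is dominated by its term $j=1$. The ratio of the other terms to this one is at most
$$
\frac{1+M_iz^2}{A^{(i)}_1z}\le e^{O(p)}\Big(\frac1H+z\Big)=o(e^{-p}).
$$
If $i>s$, the factor is dominated by its term $j=0$. The other terms add up to at most $M_iz\le8HM_{s+1}/M_s=o(e^{-p})$.

Thus all but a fraction $o(e^{-p})$ of (19) comes from pairings of total defect $s$. By (4), the weights lie between $e^{-p}$ and $2$. It follows that $F(4/n_s)$ has the sign $(-1)^s$ for large $p$.

The integral therefore alternates in sign at $n_r<\cdots<n_1$, followed by any sufficiently large dimension. Since $\log n_r\sim(p/r)\log p$, Theorem 3 is proved.

## VI. CONCLUSION

Each term of the Weingarten sum (2) is close to its large-$n$ form once $n\gg p^2$. The sum itself can still have the opposite of its final sign at $n=p^{(1-o(1))p}$. Thus the uniform estimates of [6,7] have no counterpart, with relative error less than one, for general monomials in any polynomial range of $n$. This is already so at valence two. There, by (9) and (10), the leading term of one integral has the wrong sign for every $n$ from $\exp(O(\sqrt p\log p))$ to $2^{p-o(p)}$.

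The estimates of Sec. III D remain valid if every weight is replaced by $1$. They then show that the circuit partition polynomial of our diagram has a real root of modulus $M^{1+o(1)}$.

Two constants are left undetermined. Theorem 1 places the coefficient of $-p\log\log p$ in $\log N(p)$ between $1$ and $2$, but does not fix it. For fixed $\Delta\ge2$, Theorem 2 shows that $N(p,\Delta)$ grows exponentially in $p$, but does not give the exact rate.

## APPENDIX A: SHORT CYCLES

We prove (18). Related bounds for simple directed graphs, in terms of the degree or the density, appear in [11,12]. We need a version which allows multiple lines and very unequal valences.

The input is a theorem of Aharoni, Berger, Chudnovsky, Guo and Zerbib ([13], Theorem 1.2). It states that a finite directed graph without parallel arcs, in which every out-degree is positive, has a directed cycle of length at most $2\sum_u1/\deg^+(u)$.

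This theorem has a weighted form. For any positive weights $y_u$, such a graph has a directed cycle of length at most
$$
2\sum_u\frac{y_u}{\sum_{v:\,u\to v}y_v}. \tag{A1}
$$
For integer weights, replace each $u$ by $y_u$ copies, and join every copy of $u$ to every copy of $v$ whenever $u\to v$. The theorem gives a cycle in the new graph of length at most (A1). It projects to a closed walk of the same length, and that walk contains a cycle. Homogeneity and continuity extend (A1) to all positive weights.

**Lemma 3.** *A non-empty balanced diagram has a directed cycle of length at most $2e^h$, with $h$ given by (16).*

*Proof.* Put $\pi_u=d_u/m$. Let $K_{uv}=\pi_u$ if $m_{uv}>0$, and $K_{uv}=0$ otherwise. Let $\lambda$ be the spectral radius of $K$.

We first show that $\lambda\ge e^{-h}$, by the usual variational argument. For $\lambda'>\lambda$, the vector $\zeta=\sum_{t\ge0}(K/\lambda')^t\mathbf 1$ is positive and satisfies $K\zeta\le\lambda'\zeta$. By concavity of the logarithm,
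$$
\log\lambda'\ge\log\sum_{v:\,m_{uv}>0}\frac{m_{uv}}{d_u}\cdot\frac{d_u^2\,\zeta_v}{m\,m_{uv}\,\zeta_u}
\ge\sum_{v:\,m_{uv}>0}\frac{m_{uv}}{d_u}\log\frac{d_u^2\,\zeta_v}{m\,m_{uv}\,\zeta_u}.
$$
Multiply by $\pi_u$ and sum over $u$. Balance implies $\sum m_{uv}\,\phi(u)=\sum m_{uv}\,\phi(v)$ for every function $\phi$ on the dots. The terms in $\zeta$ therefore cancel, and the right-hand side becomes $-h$. Letting $\lambda'\to\lambda$ gives the claim.

By the Perron–Frobenius theorem there is a non-zero vector $y\ge0$ with $Ky=\lambda y$. Since $\lambda>0$, every $u$ in the support of $y$ has an out-neighbour in that support, and
$$
\frac{y_u}{\sum_{v:\,u\to v}y_v}=\frac{\pi_u}\lambda .
$$
Apply (A1) to the graph induced on the support, with parallel lines merged. It gives a cycle of length at most $2/\lambda\le2e^h$. ∎

To obtain many cycles, we must control $h$ when lines are removed. Let $G'$ be a non-empty balanced subdiagram of $G$, and mark its quantities by primes. Put $f_{uv}=m_{uv}/(m\pi_u\pi_v)$. Using $\sum_u\pi'_u\log(\pi'_u/\pi_u)\ge0$, and then $m'_{uv}\le m_{uv}$, we find
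$$
m'h'\le\sum_{u,v}m'_{uv}\log\frac{m'_{uv}}{m'\pi_u\pi_v}\le m'\log\frac m{m'}+\sum_{u,v}m_{uv}\log^+f_{uv},
$$
where $\log^+=\max(\log,0)$. Since $t\log(1/t)\le1/e$, the first term is at most $m/e$. The second term equals
$$
mh+m\sum_{u,v}\pi_u\pi_v\,f_{uv}\log^+(1/f_{uv}),
$$
which for the same reason is at most $mh+m/e$. Hence
$$
m'h'\le m(h+1). \tag{A2}
$$

Now remove the lines of a shortest directed cycle from $G$, and repeat. The diagram stays balanced. As long as $m'\ge m(h+1)/(h+2)$, eq. (A2) gives $h'\le h+2$. By Lemma 3, the next cycle then has at most $2e^{h+2}$ lines.

When this condition first fails, more than $m/(h+2)$ lines have been removed. The number of cycles removed is therefore at least
$$
\frac m{2(h+2)e^{h+2}}=\frac{p\,e^{-h-2}}{h+2}.
$$
These cycles share no lines. Together with any pairing of the remaining balanced diagram, they define a pairing of $G$ in which each of them is a loop. This proves (18).

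## References

[1] S. Aubert and C.S. Lam, J. Math. Phys. 44 (2003) 6112, math-ph/0307012.

[2] D. Weingarten, J. Math. Phys. 19 (1978) 999; S. Samuel, J. Math. Phys. 21 (1980) 2695.

[3] B. Collins, Int. Math. Res. Not. (2003) 953; B. Collins and P. Śniady, Commun. Math. Phys. 264 (2006) 773.

[4] S. Aubert and C.S. Lam, J. Math. Phys. 45 (2004) 3019, math-ph/0405036.

[5] S. Matsumoto and J. Novak, Int. Math. Res. Not. (2013) 362.

[6] B. Collins and S. Matsumoto, ALEA Lat. Am. J. Probab. Math. Stat. 14 (2017) 631, arXiv:1701.04493.

[7] R. Nissim, preprint (2025). This attribution is from memory, and the result is not used in the proofs.

[8] D. Coppersmith and M. Elkin, SIAM J. Discrete Math. 20 (2006) 463.

[9] M.R. Garey and D.S. Johnson, *Computers and Intractability* (Freeman, 1979).

[10] P. Martin, thesis, Grenoble (1977); R. Arratia, B. Bollobás and G.B. Sorkin, J. Combin. Theory B 92 (2004) 199, math/0209045.

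[11] N. Alon, C. McDiarmid and M. Molloy, J. Graph Theory 22 (1996) 231.

[12] H. Huang, J. Ma, A. Shapira, B. Sudakov and R. Yuster, Combin. Probab. Comput. 22 (2013) 859.

[13] R. Aharoni, E. Berger, M. Chudnovsky, H. Guo and S. Zerbib, SIAM J. Discrete Math. 37 (2023) 1704, arXiv:2110.11183.
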